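# Harmless and harmful sparse interpolation of noisy data with Fourier features

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $d$ Gaussian features, basis pursuit interpolates $n$ noisy samples at a test error of order $1/\ln(d/n)$. We show that for Fourier features at random points, the picture changes at $d=n^{3/2}$. The least test error of any interpolator with at most $2n$ active features has order $1/\ln n+n^3/d^2$. Below the threshold, basis pursuit and orthogonal matching pursuit therefore have unbounded error. Above it, basis pursuit is consistent as soon as $d\gg n^{3/2}\ln n$, for $d$ polynomial in $n$. Consistency follows from a bound that holds for all uniformly bounded, whitened feature families and needs no independence between features. When the Gram matrix is close to the identity on average, this bound is sharp up to a factor $(\ln\ln n)^2$.

## 1 Introduction

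A linear model with $d$ features can fit $n<d$ noisy labels exactly, and the cost depends on which exact fit is chosen. Muthukumar, Vodrahalli, Subramanian and Sahai [1] showed that with Gaussian features and $d\gg n$, the best interpolator has excess mean-squared error (MSE) of order $\sigma^2n/d$. They also showed that with sub-Gaussian features, interpolators that use few features pay at least order $\sigma^2/\ln(d/n)$. This applies to basis pursuit (BP) and to orthogonal matching pursuit (OMP) run to completion.

Much of the intuition in [1] comes from Fourier features. These are far from sub-Gaussian, since all $d$ of them are functions of one scalar. That paper uses them to explain minimum-$\ell_2$-norm interpolation, and remarks that sparsity-seeking methods are harder to understand in this way. **Can the logarithmic lower bound be improved for Fourier features? Can basis pursuit be harmless at all when the features are this dependent?**

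The answer to both questions is yes, on opposite sides of $d=n^{3/2}$. We prove the following.

1. For Fourier features at random points, the best interpolator with at most $2n$ active features has MSE of order $\sigma^2(1/\ln n+n^3/d^2)$ (Theorem 1).
2. For every uniformly bounded, whitened family, the MSE of BP is controlled by one statistic of the Gram matrix (Theorem 2). When this statistic is small, the MSE lies between $(1-o(1))\sigma^2/\ln(d/n)$ and $C\sigma^2(\ln\ln n)^2/\ln n$.
3. With Fourier features, BP is consistent for $d\gg n^{3/2}\ln n$ and has MSE $\sigma^2n^{3+o(1)}/d^2$ below the threshold (Corollary 1). It is also consistent for independent bounded features (Corollary 2).

### 1.1 Related work

#### 1.1.1 Sparse interpolation with Gaussian features

Ju, Lin and Liu [2] and Chatterji and Long [3] proved further lower bounds for Gaussian data. The closest result to ours is that of Wang, Donhauser and Yang [4], who showed that BP has MSE $(1+o(1))\sigma^2/\ln(d/n)$ for isotropic Gaussian features. Their proof uses the convex Gaussian minimax theorem. Their simulations suggest the same rate for Rademacher features, and Corollary 2 confirms this up to $(\ln\ln n)^2$. Kur and Pathak [5] refine the Gaussian result by geometric methods.

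#### 1.1.2 Beyond Gaussian features

Minimum-norm interpolation with non-Gaussian data is studied in [6, 7]. Barzilai and Shamir [6] give sub-Gaussian inputs and noise for which the risk of BP diverges, so the Gaussian result does not extend automatically. We know of no earlier consistency result for BP with whitened non-Gaussian features.

McRae, Karnik, Davenport and Muthukumar [8] study Hilbert-norm interpolation with structured features. They show that the Fourier Gram matrix has condition number at least of order $n^4/d^2$. The cause is the closest pair of inputs, whose spacing $n^{-2}$ is also noted in [1]. Our converse uses the same pair.

#### 1.1.3 Techniques

We decompose a polytope into simplices, as in Klartag and Kozma [9], and use a volume bound of Carl–Pajor type [10]. We also need a restricted isometry estimate (Lemma 3). The bound of Haviv and Regev [11] loses three logarithms, which is just too many here, so we prove a version with two logarithms and constant distortion. Its proof combines level sets, as in [11], with Zhang's method of covering by mistake bounds [12]. The last part of Lemma 3 uses a gain from sparse sampling that goes back to Bourgain [13] and Talagrand [14]. We claim no priority for that lemma.

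## 2 Problem Setting

We observe $Y_i=\langle\mathbf a(X_i),\alpha^*\rangle+W_i$ for $i\in[n]$. The inputs $X_i$ are iid, the feature vector is $\mathbf a=(\phi_1,\dots,\phi_d)$, and the noise $W\sim\mathcal N(0,\sigma^2I_n)$ is independent of the inputs. The matrix $A\in\mathbb R^{n\times d}$ has rows $\mathbf a(X_i)^\top$ and columns $A_j$. An *interpolator* is a solution of $A\alpha=Y$.

**Assumption 1 (bounded, whitened features).** $\mathbb E[\mathbf a(X)\mathbf a(X)^\top]=I_d$, and $|\phi_j|\le K$ for all $j$.

**Assumption 2 (scaling).** For fixed $\kappa,q>0$, we have $n^{1+\kappa}\le d\le n^q$. The support $S^*$ of $\alpha^*$ has size $k\le n/\ln^4n$.

For whitened features, the test MSE in excess of $\sigma^2$ is
$$\mathcal E_{\mathsf{test}}(\alpha)=\|\alpha-\alpha^*\|_2^2 .$$

**Example 1 (Fourier features).** The input is uniform on $\mathbb R/\mathbb Z$ and $d=2N+1$. The features are $1$, $\sqrt2\cos2\pi jx$ and $\sqrt2\sin2\pi jx$ for $1\le j\le N$.

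**Example 2 (independent features).** The entries of $A$ are iid and bounded by $K$, with mean $0$ and variance $1$.

**Definition 1 (basis pursuit).** For $y\in\mathbb R^n$, let $\widehat\alpha(y)$ minimize $\|\alpha\|_1$ subject to $A\alpha=y$. Ties are broken by taking the lexicographically smallest vector $(\alpha^+,\alpha^-)\in\mathbb R_+^{2d}$ of positive and negative parts. We write $\widehat\alpha_{\mathsf{BP}}=\widehat\alpha(Y)$.

This solution is a vertex of the usual linear program, so it uses linearly independent columns. A feasible point is the solution exactly when no feasible direction improves it, and the feasible directions depend only on its support. Hence
$$\operatorname{sign}\alpha=\operatorname{sign}\widehat\alpha(y)\quad\Longrightarrow\quad\widehat\alpha(A\alpha)=\alpha. \tag{1}$$

In Example 1 there are almost surely no ties. By duality, a tie requires $n$ dependent columns or $n+1$ signed columns on one affine hyperplane. The corresponding determinants are analytic in the inputs, and they are not identically zero because the features are linearly independent.

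**Definition 2 (Gram defect).** With $G=AA^\top/d$, put
$$\Gamma=\tfrac1n\operatorname{tr}(G+G^{-1}-2I_n)\ge0,$$
and put $\Gamma=\infty$ if $G$ is singular.

The ideal interpolator of [1, Theorem 1] has MSE $W^\top(AA^\top)^{-1}W$. If $\|\mathbf a(X)\|_2^2=d$, as in Example 1, its average over the noise is $(1+\Gamma)\sigma^2n/d$. Thus $\Gamma$ is the relative excess of the ideal MSE over $\sigma^2n/d$.

We write $L=\ln n$ and $t=\sqrt{2\ln(d/n)}$, so that $t\asymp\sqrt L$. Constants $c,C>0$ depend only on $K,\kappa,q$ and may change from line to line, and $n$ is large. The notation $U=O_P(V)$ means that $U/V$ is bounded in probability, and $U=\Theta_P(V)$ means that $V/U$ is as well. In all proofs we rescale so that $\sigma=1$.

## 3 The price of sparse interpolation

BP and OMP select at most $n$ features. We first determine the best that any interpolator of comparable sparsity can do, even one that knows $\alpha^*$.

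**Definition 3.** The *ideal sparse MSE* $\mathcal E^*_{\mathsf{sparse}}$ is the minimum of $\mathcal E_{\mathsf{test}}(\alpha)$ over interpolators with at most $2n$ nonzero entries.

**Theorem 1.** For Fourier features under Assumption 2,
$$\mathcal E^*_{\mathsf{sparse}}=\Theta_P\left(\frac{\sigma^2}{\ln n}+\frac{\sigma^2n^3}{d^2}\right).$$
The lower bound of order $\sigma^2n^3/d^2$ holds for all $d\ge n$.

Harmless sparse interpolation is therefore possible exactly when $d/n^{3/2}\to\infty$. Two comparisons are useful.

1. **Dense interpolators.** At $d\asymp n^{1.4}$, Lemma 1 below shows that the ideal MSE is $O_P(\sigma^2n^{-0.2})$. Every sparse interpolator has MSE at least of order $\sigma^2n^{0.2}$.
2. **Regularly spaced inputs.** Take $\alpha^*=0$ and a regular grid with $n$ odd. An $n$-sparse interpolator must use exactly one feature from each class of aliases. By Parseval's identity its MSE tends to $\sigma^2$, whatever $d$ is. The regular grid thus predicts neither side of the threshold.

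### 3.1 Converse: lower bound for sparse interpolators

Let $\alpha$ be any interpolator with at most $2n$ nonzero entries, and put $\Delta=\alpha-\alpha^*$. Then $A\Delta=W$, and $\Delta$ is supported in a set $S$ of size at most $3n$.

Let $X_i,X_{i'}$ be the closest pair of inputs on the circle, at distance $D$. Since $\Pr[D>y]=(1-ny)_+^{n-1}$, we have $D=O_P(n^{-2})$. Every feature is $5d$-Lipschitz, so
$$|W_i-W_{i'}|\le5dD\|\Delta\|_1\le5dD\sqrt{3n}\,\|\Delta\|_2 .$$
The variable $W_i-W_{i'}$ is $\mathcal N(0,2)$. This gives the lower bound of order $n^3/d^2$.

For the other term, enlarge $S$ to size $3n$ and put $g_j=\langle A_j,W\rangle/\sqrt{2n}$. Given $A$, each $g_j$ is centered Gaussian with variance at most $1$, so $\sum_je^{g_j^2/4}=O_P(d)$. By Jensen's inequality, simultaneously for all $S$,
$$\sum_{j\in S}g_j^2\le12n\ln\Big(\frac1{3n}\sum_{j=1}^de^{g_j^2/4}\Big)=O_P(nL).$$
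Therefore
$$\|W\|_2^4=\langle\Delta,A^\top W\rangle^2\le\|\Delta\|_2^2\cdot O_P(n^2L),$$
which gives the lower bound of order $1/L$. ∎

### 3.2 Achieving the lower bound

We need two lemmas. The first is proved in Appendix B.

**Lemma 1.** For Fourier features under Assumption 2, $\Gamma=O_P(n^3/d^2+L^{-3})$.

The second holds for any family satisfying Assumptions 1 and 2. By Hoeffding's inequality, with probability $1-o(1)$,
$$\big|\langle A_j,A_l\rangle/n-\mathbf 1\{j=l\}\big|\le C\sqrt{L/n}\quad\text{for all }j,l. \tag{2}$$
Given such an $A$, with probability $1-o(1)$,
$$\big|\|W\|_2^2-n\big|\le n/L,\qquad\|A^\top W\|_\infty\le C\sqrt{nL}. \tag{3}$$
For $\delta\in(0,1)$, define
$$\varepsilon=\frac{\ln L}{L}+\sqrt{\frac{L\Gamma}{\delta}}. \tag{4}$$

**Lemma 2.** Fix $A$ of rank $n$ satisfying (2). With probability at least $1-\delta-o(1)$ over $W$, there is a vector $x$ with
$$Ax=W,\qquad\|x\|_1\le(1+C\varepsilon)\frac{\sqrt n}{t},\qquad\|x\|_2^2\le\frac{C(1+\varepsilon)^2}{L}.$$

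The leading constant $1$ in the $\ell_1$ bound will be essential in Section 4.

**Proof of the upper bound in Theorem 1.** Take $x$ from Lemma 2 and put $\xi=2\|x\|_1/n$. Choose signs $s_j\in\{\pm1\}$ with $s_jx_j\ge0$. Consider the polytope of vectors $x'$ such that

- $Ax'=W$;
- $x'_j=x_j$ when $|x_j|>\xi$;
- $0\le s_jx'_j\le\xi$ for all other $j$.

It contains $x$, and the $\ell_1$ norm is linear on it. So some vertex $x'$ has $\|x'\|_1\le\|x\|_1$.

At a vertex, at most $n$ entries satisfy $0<|x'_j|<\xi$. At most $n/2$ entries satisfy $|x'_j|\ge\xi$. Hence $\alpha^*+x'$ is an interpolator with at most $2n$ nonzero entries. Its MSE is
$$\|x'\|_2^2\le\|x\|_2^2+\xi\|x\|_1\le C(1/L+\Gamma/\delta),$$
and Lemma 1 finishes the proof. ∎

**Proof of Lemma 2.** We put nearly equal weight on the columns most correlated with $W$, and then correct the residual.

Let $g$ be standard normal, let $p=nL^4/d$, and define $\tau$ by $\Pr[|g|>\tau]=p$. Then $\tau^2=t^2-O(\ln L)$. Put
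$$\psi(g)=\operatorname{sign}(g)\mathbf 1\{|g|>\tau\},\qquad\mu=\mathbb E[g\psi(g)]\ge\tau p,\qquad\chi(g)=\psi(g)-\mu g.$$
With $\tilde g_j=\langle A_j,W\rangle/\|A_j\|_2$, define
$$x^0_j=\frac{\|A_j\|_2}{d\mu}\psi(\tilde g_j),\qquad z_j=\frac{\|A_j\|_2}{d\mu}\chi(\tilde g_j).$$
Then $x^0=A^\top W/d+z$. We take $x=x^0+h$, where
$$h=A^\dagger(W-Ax^0)=A^\dagger(I-G)W-A^\dagger Az.$$

*The correction is small.* Its first term satisfies $d\,\mathbb E\|A^\dagger(I-G)W\|_2^2=n\Gamma$.

For the second term, let $c_i$ be the coefficients of $\psi$ in the orthonormal Hermite basis. The function $\psi$ is odd. So for standard normals $g,g'$ with correlation $\varrho$,
$$\mathbb E[\chi(g)\chi(g')]=\sum_{i\ge3}c_i^2\varrho^i .$$
Hypercontractivity [15] states that $\sum_ic_i^2\varrho_0^i\le\|\psi\|_{L^{1+\varrho_0}}^2$ for $\varrho_0\in[0,1]$. For $\varrho_0=1/\ln(1/p)$, the right side is at most $e^2p^2$. By (2), for $j\ne l$,
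$$\big|\mathbb E[\chi(\tilde g_j)\chi(\tilde g_l)]\big|\le\big(C\sqrt{L/n}/\varrho_0\big)^3e^2p^2\le p/d.$$

The variances are at most $p$, so the covariance matrix of $(\chi(\tilde g_j))_j$ has operator norm at most $2p$. Since $A^\dagger A$ is an orthogonal projection of rank $n$,
$$d\,\mathbb E\|A^\dagger Az\|_2^2\le dn\cdot\frac{2n}{d^2\tau^2p^2}\cdot2p=\frac{4n}{L^4\tau^2}.$$
By Markov's inequality, with probability at least $1-\delta-L^{-2}$,
$$\|h\|_1\le\sqrt d\,\|h\|_2\le C\varepsilon\sqrt{n/L}.$$

*The norms of $x$.* Each nonzero $x^0_j$ has the sign of $\tilde g_j$, and $|\tilde g_j|>\tau$ there. Using (3),
$$\tau\min_j\|A_j\|_2\cdot\|x^0\|_1\le\langle Ax^0,W\rangle=\|W\|_2^2-\langle h,A^\top W\rangle\le(1+C\varepsilon)n.$$
This gives the $\ell_1$ bound. The $\ell_2$ bound follows from $\|x^0\|_\infty\le1/(t\sqrt n)$ and $\|x\|_2^2\le2\|x^0\|_\infty\|x^0\|_1+2\|h\|_2^2$. ∎

## 4 Harmless interpolation by basis pursuit

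The interpolator of Section 3.2 uses $\alpha^*$. We now show that BP does almost as well without it.

**Theorem 2.** Let Assumptions 1 and 2 hold, and fix $\delta\in(0,1)$. With probability at least $1-\delta-o(1)$,
$$\mathcal E_{\mathsf{test}}(\widehat\alpha_{\mathsf{BP}})\le C\sigma^2\left(\frac{(\ln\ln n)^2}{\ln n}+\frac{\Gamma\ln^2n}{\delta}\right). \tag{5}$$
If $\Gamma=O_P(\ln^{-3}n)$, then with probability tending to one,
$$(1-o(1))\frac{\sigma^2}{\ln(d/n)}\le\mathcal E_{\mathsf{test}}(\widehat\alpha_{\mathsf{BP}})\le C\sigma^2\frac{(\ln\ln n)^2}{\ln n}. \tag{6}$$

The left side of (6) is the exact asymptotic MSE for Gaussian features [4]. Combining Theorems 1 and 2 with Lemma 1 gives the Fourier case.

**Corollary 1.** For Fourier features under Assumption 2:

1. If $d\le n^{3/2}$, the MSE of BP lies between the orders $\sigma^2n^3/d^2$ and $\sigma^2n^3\ln^2n/d^2$, in probability.
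2. If $d/(n^{3/2}\ln n)\to\infty$, the MSE of BP tends to zero in probability.
3. If $d\ge(n\ln n)^{3/2}$, then (6) holds.

Other families need different amounts of overparameterization.

**Corollary 2.** Under Assumptions 1 and 2, the bounds (6) hold in each of the following cases:

1. The features are those of Example 2.
2. $\|\mathbf a(X)\|_2^2=d$ almost surely, and $d/n^2\to\infty$.

*Proof.* If $\|G-I\|_{\rm op}\le1/2$, then $\Gamma\le2\|G-I\|_F^2/n$. In the first case, all singular values of $A$ lie within $C\sqrt n$ of $\sqrt d$ with probability $1-o(1)$ [16, Theorem 5.39]. So $\Gamma\le Cn/d$. In the second case, $\mathbb E\|G-I\|_F^2=n(n-1)/d\to0$. ∎

For whitened features, the norm condition in the second case is equivalent to Assumption 1 of [1]. The exponent $2$ cannot be lowered in this generality. For the Walsh system on $d=o(n^2)$ points, two inputs coincide with high probability, and no interpolator exists.

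### 4.1 Proof of Theorem 2

A volume argument will show that nearly all the $\ell_1$ mass of the error is spread over small coefficients. This spread part has just enough mass to fit the noise, so it cannot also cancel the effect of the few large coefficients on the training set. The large coefficients are therefore nearly invisible on the training set, and this forces their $\ell_2$ norm to be small.

Besides (2), we use only the following properties of the features. They are proved in Appendix A.

**Lemma 3.** With probability $1-o(1)$, every $x\in\mathbb R^d$ satisfies
$$n\|x\|_2^2\le C\|Ax\|_2^2+CL^2\|x\|_1^2, \tag{7}$$
$$\|Ax\|_2^2\le Cn\|x\|_2^2+CL^2\|x\|_1^2, \tag{8}$$
and every $x\in\{-1,0,1\}^d$ with $s\ge s_0:=n^{1+\kappa/2}$ nonzero entries satisfies
$$\|Ax\|_2\le Cs\sqrt{\ln(ed/s)}. \tag{9}$$

Fix $A$ of rank $n$ satisfying (2) and (7)–(9). Probabilities now refer to $W$, and all $o(1)$ terms are uniform in $A$ and $\alpha^*$. Put $\Delta=\widehat\alpha_{\mathsf{BP}}-\alpha^*$, so that $A\Delta=W$. By (4), the bound (5) follows if we show $\|\Delta\|_2^2\le C\varepsilon^2L$.

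**Step 1: the $\ell_1$ norm of the error.** Work on the event where (3) and the conclusion of Lemma 2 hold. As in [4], the inequality $\|\widehat\alpha_{\mathsf{BP}}\|_1\le\|\alpha^*+x\|_1$ gives
$$\|\Delta\|_1\le\|x\|_1+2\|\Delta_{S^*}\|_1 .$$
By (7) and $k\le n/L^4$,
$$\|\Delta_{S^*}\|_1\le\sqrt k\,\|\Delta\|_2\le C\sqrt n/L^2+C\|\Delta\|_1/L.$$
Hence, for a suitable constant $C_1$,
$$\|\Delta\|_1\le r:=(1+C_1\varepsilon)\sqrt n/t,\qquad\|\Delta_{S^*}\|_1\le Cr/L. \tag{10}$$
If $\varepsilon>1$, then (7) and (10) already give $\|\Delta\|_2^2\le C\varepsilon^2L$. From now on we assume $\varepsilon\le1$, so that $r\le C\sqrt{n/L}$.

**Step 2: most of the error is spread out.** The support $F$ of $\widehat\alpha_{\mathsf{BP}}$ has exactly $n$ elements almost surely, since $Y$ has a density. Put
$$\zeta=(n/r)\,(|\Delta_j|)_{j\in F}\in\mathbb R_+^n,$$
and let $\nu$ be the law of $n$ independent standard exponential variables.

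**Lemma 4.** For every Borel set $\mathcal B\subset\mathbb R_+^n$,
$$\Pr\big[(3)\text{ holds},\ \|\Delta\|_1\le r,\ \zeta\in\mathcal B\big]\le e^{C\varepsilon n}\nu(\mathcal B).$$

A standard exponential variable $E$ satisfies $\mathbb E\,e^{(E-\ln L)_+/2}=1+1/L$. Therefore
$$\nu\Big\{\sum_i(\zeta_i-\ln L)_+>C_2\varepsilon n\Big\}\le e^{n/L-C_2\varepsilon n/2}.$$
For a large constant $C_2$, Lemma 4 lets us discard this event at a cost $o(1)$ in probability.

Let $\rho$ be $\Delta$ with every entry clipped to $[-r\ln L/n,\ r\ln L/n]$, and let $\beta=\Delta-\rho$. Since $\Delta$ vanishes outside $F\cup S^*$, we obtain
$$A(\rho+\beta)=W,\qquad\|\rho\|_1\le r,\qquad\|\rho\|_\infty\le\frac{r\ln L}{n},\qquad\|\beta\|_1\le C_3\varepsilon r. \tag{11}$$
In particular,
$$\|\rho\|_2^2\le r^2\ln L/n\le C\varepsilon^2L. \tag{12}$$

**Step 3: the remainder is small.**

**Lemma 5.** With probability $1-o(1)$, every pair $(\rho,\beta)$ satisfying (11) has $\|A\beta\|_2\le C\varepsilon\sqrt{nL}$.

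Lemma 5 and (7) give
$$\|\beta\|_2^2\le C\varepsilon^2L+CL^2\varepsilon^2r^2/n\le C\varepsilon^2L.$$
Together with (12), this proves (5).

**Step 4: the two-sided bound.** Suppose $\Gamma=O_P(L^{-3})$. For each fixed $\delta$, the second term of (5) is negligible in probability compared with the first. This gives the upper bound in (6).

Also $\varepsilon\to0$ in probability. Since $\mathbb E[E^2]=2$, the Chernoff bound gives
$$\nu\{\|\zeta\|_2^2\le(2-\eta)n\}\le e^{-c_\eta n}$$
for each $\eta>0$, with $c_\eta>0$. By Lemma 4, with probability at least $1-\delta-o(1)$,
$$\|\Delta\|_2^2\ge(2-\eta)\frac{r^2}{n}\ge\frac{2-\eta}{2\ln(d/n)}.$$
As $\delta$ and $\eta$ are arbitrary, the lower bound follows. ∎

We now prove the two lemmas used above. In both proofs we write
$$\bar n=\max_j\|A_j\|_2^2=n\big(1+O(\sqrt{L/n})\big),\qquad g_j(w)=\langle A_j,w\rangle/\sqrt{\bar n}.$$
Each $g_j(W)$ is centered Gaussian with variance at most $1$.

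### 4.2 Proof of Lemma 4

Let $\mathcal P=\{Ax:\|x\|_1\le1\}$. We first show that
$$\operatorname{vol}(\mathcal P)\le(2\pi e/n)^{n/2}\,t^n\,e^{Cn\ln L/L}. \tag{13}$$

Put $m=\lceil n/L^2\rceil$, and round each entry of $x$ toward zero to a multiple of $1/m$. This covers $\mathcal P$ by at most $(2d+1)^m\le e^{Cn/L}$ translates of
$$\mathcal Q=\{Ax:\|x\|_1\le1,\ \|x\|_\infty\le1/m\}.$$
With $t'=\sqrt{2\ln(d/m)}$,
$$\mathbb E\sup_{y\in\mathcal Q}\langle y,W\rangle\le\sqrt{\bar n}\Big(t'+\frac1m\sum_j\mathbb E(|g_j(W)|-t')_+\Big)\le\sqrt{\bar n}\Big(t'+\frac1{t'}\Big)\le t\sqrt n\Big(1+\frac{C\ln L}{L}\Big).$$
Urysohn's inequality [17] states that
$$\operatorname{vol}(\mathcal Q)\le\operatorname{vol}(B_2^n)\Big(\mathbb E\sup_{y\in\mathcal Q}\langle y,W\rangle\big/\mathbb E\|W\|_2\Big)^n.$$
Since $\operatorname{vol}(B_2^n)\le(2\pi e/n)^{n/2}$ and $\mathbb E\|W\|_2\ge\sqrt{n-1}$, we obtain (13).

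Call a sign pattern a *cell* if it has $n$ nonzero entries and equals $\operatorname{sign}\widehat\alpha(y)$ for some $y$. For a cell with support $F$, the points $A\alpha$ with this sign pattern and $\|\alpha\|_1\le1$ form a simplex in $\mathcal P$ of volume $|\det A_F|/n!$. By (1), different cells give disjoint simplices. Hence
$$\sum_{\text{cells}}|\det A_F|\le n!\operatorname{vol}(\mathcal P). \tag{14}$$

When $\widehat\alpha_{\mathsf{BP}}$ belongs to a given cell, we have $W=A_F\Delta_F-A_{F^c}\alpha^*_{F^c}$. The cell also fixes the sign of $\Delta_j$ for $j\in F\setminus S^*$. So the part of the event in Lemma 4 that lies in this cell has volume at most
$$|\det A_F|\,2^k(r/n)^n\operatorname{vol}\big(\mathcal B\cap\{\|\zeta\|_1\le n\}\big)\le|\det A_F|\,2^k(er/n)^n\nu(\mathcal B).$$

Sum over cells, and use (13), (14), the definition of $r$, and $n!\le e\sqrt n(n/e)^n$. The total volume is at most $(2\pi e)^{n/2}e^{C\varepsilon n}\nu(\mathcal B)$. On the event (3), the Gaussian density is at most $(2\pi e)^{-n/2}e^{n/(2L)}$. Multiplying the two bounds proves the lemma. ∎

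### 4.3 Proof of Lemma 5

*Weights for a fixed direction.* Given a unit vector $u\in\mathbb R^n$, rank the columns in decreasing order of $|\langle A_j,u\rangle|$. Put
$$\omega_j=\tfrac12\ln\big(ed/\operatorname{rank}(j)\big)\ge\tfrac12,\qquad B=\{j:\operatorname{rank}(j)<s_0\}.$$
Then $\sum_je^{\omega_j}\le4d$.

If $j$ has rank $s\ge s_0$, apply (9) to the vector of signs of the $s$ largest correlations. This gives $|\langle A_j,u\rangle|\le C\sqrt{\ln(ed/s)}$. We conclude that
$$|\langle A_j,u\rangle|\le C\omega_j\quad(j\notin B),\qquad\omega_j\ge\kappa L/4\quad(j\in B). \tag{15}$$

Define the closed set
$$\mathcal W_u=\Big\{w:\ \|w\|_2^2\ge n-\frac nL,\quad|\langle w,u\rangle|\le3,\quad\sum_je^{t|g_j(w)|+\omega_j-t^2}\le32n\Big\}.$$
At $w=W$, the last sum has mean at most $8de^{-t^2/2}=8n$. Hence $\Pr[W\in\mathcal W_u]\ge1/2$. Gaussian isoperimetry [17] then gives
$$\Pr[\operatorname{dist}(W,\mathcal W_u)>y]\le e^{-y^2/2}.$$

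Let $\mathcal U_m$ be the set of directions of nonzero sums of $m$ signed columns, with repetitions allowed. It has at most $(2d)^m$ elements. By a union bound, with probability $1-o(1)$,
$$\operatorname{dist}(W,\mathcal W_u)\le2\sqrt{m\ln(2d)}\quad\text{for all }m\ge1\text{ and }u\in\mathcal U_m. \tag{16}$$
Assume (3) and (16) from now on.

*Choosing the direction.* Let $(\rho,\beta)$ satisfy (11), and put $v=A\beta$ and $V=\|v\|_2$. We may assume $V\ge\varepsilon\sqrt{nL}$.

We use Maurey's sampling argument. Draw $m=\lceil4\bar n\|\beta\|_1^2/V^2\rceil$ columns $\operatorname{sign}(\beta_j)A_j$ independently, with probabilities $|\beta_j|/\|\beta\|_1$. Their average, multiplied by $\|\beta\|_1$, has mean squared distance at most $V^2/4$ from $v$. So some $u\in\mathcal U_m$ satisfies $\langle v,u\rangle\ge V/2$.

Since $V^2\le\bar n\|\beta\|_1^2$, we have $m\le5\bar n\|\beta\|_1^2/V^2$. By (11) and (16), there is $W'\in\mathcal W_u$ with
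$$\|W-W'\|_2\le C\varepsilon n/V\le C\sqrt{n/L}. \tag{17}$$

*The vector $A\rho$ has a small component along $u$.* By (3) and (11), $|\langle v,W\rangle|\le C\varepsilon n$. Since $A\rho=W-v$, (17) gives
$$\langle A\rho,W'\rangle=\frac{\|W\|_2^2+\|W'\|_2^2-\|W-W'\|_2^2}{2}-\langle v,W\rangle-\langle v,W'-W\rangle\ge(1-C\varepsilon)n.$$
On the other hand, the inequality $y\le e^y$ and the definition of $\mathcal W_u$ give
$$\sum_j|\rho_j|\big(t|g_j(W')|+\omega_j-t^2\big)\le32n\|\rho\|_\infty\le32r\ln L.$$
Combining these two bounds,
$$\sum_j|\rho_j|\omega_j\le t^2r+32r\ln L-\frac{t\langle A\rho,W'\rangle}{\sqrt{\bar n}}\le C\varepsilon\sqrt{nL}. \tag{18}$$
Here the two leading terms, each equal to $t\sqrt n$, have cancelled.

By (15) and (18), the columns outside $B$ contribute at most $C\varepsilon\sqrt{nL}$ to $|\langle A\rho,u\rangle|$. The same two displays give $\|\rho_B\|_1\le C\varepsilon\sqrt{n/L}$. Then (8) and (12) give $\|A\rho_B\|_2\le C\varepsilon\sqrt{nL}$. Hence $|\langle A\rho,u\rangle|\le C\varepsilon\sqrt{nL}$.

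Finally, using (17) and $\varepsilon\ge1/L$,
$$V/2\le\langle W,u\rangle-\langle A\rho,u\rangle\le3+C\sqrt{n/L}+C\varepsilon\sqrt{nL}\le C\varepsilon\sqrt{nL}.\qquad∎$$

## 5 Conclusions

The results show how far the lower bound of [1] for sparse interpolators can be improved.

1. For Fourier features with $d\ll n^{3/2}$, it can be replaced by the divergent bound $\sigma^2n^3/d^2$. This order is exact for the best $2n$-sparse interpolator.
2. For Fourier features with $d\ge(n\ln n)^{3/2}$, and for the families of Corollary 2, BP attains the logarithmic order up to $(\ln\ln n)^2$.
3. Harmless interpolation by BP needs neither Gaussian nor independent features.

### 5.1 Future directions

We have not decided whether BP is consistent for $n^{3/2}\ll d\lesssim n^{3/2}\ln n$, where Theorem 1 shows that some sparse interpolator is. We expect, but do not prove, that the lower bound in (6) is the true asymptotic MSE. Our proof also uses Gaussian noise throughout, and other noise distributions remain open.

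## Appendix A. Proof of Lemma 3

*Reduction to a finite population.* Draw a pool $Z$ of $d^4$ iid inputs, and then draw $X_1,\dots,X_n$ from the pool uniformly with replacement. With probability at least $1-n^2/d^4$, no pool index is repeated. Conditionally on this, the sample is iid from the original law. So it suffices to treat this sampling scheme.

Let $\mathbb E_Z$ denote the average over the pool, and let $\widehat\Sigma=\mathbb E_Z[\mathbf a\mathbf a^\top]$. Since $\mathbb E\|\widehat\Sigma-I\|_F^2\le K^4/d^2$, we may fix a pool with $\frac12I\preceq\widehat\Sigma\preceq2I$.

*Approximation by multiplicative updates.* Let $\psi_1,\dots,\psi_{2d}$ be the functions $\pm\phi_j/K$. For a probability vector $p$, put $f_p=\sum_jp_j\psi_j$. Given $x\ne0$, let $p^*$ put mass $|x_j|/\|x\|_1$ on $\operatorname{sign}(x_j)\phi_j/K$. Then
$$f:=f_{p^*}=\frac{\langle\mathbf a,x\rangle}{K\|x\|_1}.$$
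Let $H$ be the relative entropy of $p^*$ with respect to the uniform vector. We always have $H\le\ln(2d)$, and $H=\ln(2d/s)$ for the vectors in (9).

Start from the uniform $p$ and run stages $b=0,\dots,R$, where $R=\lceil\log_2n\rceil$ and $h_b=2^{-b}$. In stage $b$, as long as some $z\in Z$ has $|f(z)-f_p(z)|>h_b$, replace $p$ by
$$p'_j\propto p_je^{\eta\psi_j(z)},\qquad\eta=h_b\operatorname{sign}\big(f(z)-f_p(z)\big).$$
By Hoeffding's lemma,
$$\mathrm{KL}(p^*\|p)-\mathrm{KL}(p^*\|p')\ge\eta\big(f(z)-f_p(z)\big)-\eta^2/2\ge h_b^2/2.$$

So each stage ends, with a function $f_b$ that is within $h_b$ of $f$ on $Z$. Let $M_b$ be the total number of updates in stages $0,\dots,b$. The decreases in relative entropy over all stages add up to at most $H$. Summing a geometric series gives
$$\sum_bh_b^2M_b\le\tfrac83H. \tag{19}$$

Put $B_b=\{z\in Z:|f_b(z)|>2h_b\}$ and $Q=\sum_bh_b^2\mathbf 1_{B_b}$. We have $\{|f|>3h_b\}\subset B_b\subset\{|f|>h_b\}$ and $|f|\le1$. Therefore, on $Z$,
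$$\tfrac34Q\le f^2\le36Q+9/n^2. \tag{20}$$

*A union bound.* An update is specified by a pool point, a sign and a stage. As $x$ varies, at most $e^{CL(M+1)}$ different sets $B_b$ can therefore arise after $M$ updates.

For a fixed set $B$ and any real $\theta$, the Chernoff bound shows that with probability at least $1-e^{-y}$,
$$\theta\sum_i\mathbf 1_B(X_i)\le(e^\theta-1)\,n\,\mathbb E_Z\mathbf 1_B+y.$$
Take $y=C'L(M+1)$ with $C'$ large. With probability $1-o(1)$, the inequality then holds for all $M$, all these sets, and all $\theta\in\{-1,1,\kappa L/2\}$.

Multiply by $h_b^2$, sum over $b$, and use (19). For every $x$ we obtain
$$\theta\sum_iQ(X_i)\le(e^\theta-1)\,n\,\mathbb E_ZQ+CL(H+1).$$
Now apply (20) and multiply by $K^2\|x\|_1^2$. The choice $\theta=-1$ gives (7), and $\theta=1$ gives (8). The choice $\theta=\kappa L/2$ gives
$$\|Ax\|_2^2\le Cs_0\|x\|_2^2+C(H+1)\|x\|_1^2,$$
which implies (9). ∎

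## Appendix B. Calculations for the Fourier case

We prove Lemma 1. Here $G_{ii}=1$, so $n\Gamma=\sum_i\big((G^{-1})_{ii}-1\big)$. Moreover,
$$(G^{-1})_{ii}=d\min\|f\|_{L^2}^2,$$
where the minimum is over trigonometric polynomials of degree at most $N$ that equal $1$ at $X_i$ and $0$ at the other inputs. We build such polynomials as products.

*Separated points.* Put $\lambda=L^6/d$. We use the following consequence of the Montgomery–Vaughan inequality [18]. At points of $\mathbb R/\mathbb Z$ with pairwise distances at least $\lambda$, the unnormalized Gram matrix of the first $d'=2N'+1$ Fourier features has all eigenvalues at least $d'-1/\lambda$.

So if $d'>1/\lambda$, there is a polynomial of degree at most $N'$ that equals $1$ at any chosen one of these points, vanishes at the others, and satisfies
$$\|f\|_{L^2}^2\le\frac1{d'-1/\lambda},\qquad\|f\|_\infty^2\le\frac{d'}{d'-1/\lambda}. \tag{21}$$

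Call two inputs *neighbors* if they are within distance $\lambda$, and put $J=\lceil2/\kappa\rceil$. The probability that some input has $J$ or more neighbors is at most $n(2n\lambda)^J=o(1)$. Outside this event, greedy coloring splits the inputs into $J$ classes, each $\lambda$-separated.

Fix $i$. For each class, apply (21) to $X_i$ together with the members of the class that are not its neighbors. The product of the $J$ resulting polynomials equals $1$ at $X_i$ and vanishes at every other input that is not a neighbor of $X_i$.

*Inputs without neighbors.* Give $J-1$ factors the degree $\lfloor N/L^3\rfloor$, and give the last factor all the remaining degree. Bound the last factor in $L^2$ and the others in the supremum norm. Then (21) gives $(G^{-1})_{ii}\le1+CL^{-3}$.

*Inputs with neighbors.* Give every factor the degree $N'=\lfloor N/(2J)\rfloor$. For each neighbor $X_{i'}$, at distance $D_{ii'}$, multiply also by
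$$\frac{\sin2\pi m(x-X_{i'})}{\sin2\pi m(X_i-X_{i'})},\qquad m=\min\big\{N',\lfloor1/(4D_{ii'})\rfloor\big\}.$$
The denominator has absolute value at least $c\min\{1,dD_{ii'}\}$, and the total degree is at most $N$. Therefore
$$(G^{-1})_{ii}\le C\Pi_i,\qquad\Pi_i=\prod_{i'\ne i}\max\{1,(dD_{ii'})^{-2}\}.$$
The expected number of inputs with neighbors is at most $2n^2\lambda=o(nL^{-3})$. Hence, with probability $1-o(1)$,
$$n\Gamma\le CnL^{-3}+C\sum_i(\Pi_i-1). \tag{22}$$

*The tail of $\Pi_i$.* Let $T$ be the number of other inputs within distance $1/d$ of $X_i$. Then $\Pr[T>m]\le(2n/d)^{m+1}$. Given $T$, the variable $\frac12\ln\Pi_i$ is a sum of $T$ independent standard exponentials. So for $1\le y\le n^5$,
$$\Pr[\Pi_i>y]=y^{-1/2}\sum_{m\ge0}\Pr[T>m]\frac{(\frac12\ln y)^m}{m!}\le\frac{2n}{d}\,y^{-1/2+n/d}\le\frac{4n}{d\sqrt y}.$$

Fix $M\ge1$ and put $y_0=M(1+n^4/d^2)$. The tail bound gives
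$$\Pr\Big[\max_i\Pi_i>y_0\Big]\le\frac4{\sqrt M},\qquad\mathbb E\sum_i\big(\min\{\Pi_i,y_0\}-1\big)\le\frac{8y_0}{\sqrt M}.$$
Thus $\sum_i(\Pi_i-1)\le y_0$ with probability at least $1-12/\sqrt M$. Together with (22), this gives $\Gamma=O_P(n^3/d^2+L^{-3})$. ∎
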